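\documentclass[prx,aps,twocolumn,notitlepage,nofootinbib]{revtex4-2}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{algpseudocode}
\usepackage[most]{tcolorbox}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\E}{\mathbb{E}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtcolorbox{examplebox}[1]{enhanced jigsaw,breakable,
  colback=blue!5!white,colframe=blue!75!black,title={#1}}

\begin{document}

\title{A short proof that product measurements learn unknown stabilizer codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Checking an error-corrected quantum device requires a way to find out which code it implements. Leitch, Tirukkovalluri and Ouyang gave an algorithm that learns the generators of a stabilizer code from random single-qubit measurements, and bounded the number of states it needs and its probability of failure. Here we give a short, self-contained proof of both bounds for the unchanged algorithm. The algorithm never discards an operator that it has accepted, so its test need not recognize stabilizers reliably. Each bound then follows from one use of Markov's inequality and a union bound. The proof also halves the required number of repetitions and raises the tolerated parity error rate from about $0.217$ to any value below $3/8$. For quantum low-density parity-check (qLDPC) codes on $n$ qubits, it shows that the algorithm needs only $O(\ln^2 n)$ states.
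\end{abstract}

\maketitle

\section{Introduction}

A stabilizer code stores quantum information in the subspace fixed by a group of commuting Pauli operators \cite{gottesman}. A list of generators of that group describes the code completely. For quantum low-density parity-check (qLDPC) codes \cite{breuckmann}, which include the surface code \cite{surface} and the bivariate bicycle codes \cite{bb}, the generators can be chosen to act on a bounded number of qubits each.

This structure also helps with learning. Tomography of a general $n$-qubit state takes exponentially many copies, whereas Bell measurements identify a stabilizer state from $O(n)$ copies \cite{montanaro}. Single-copy measurements have been studied in \cite{cho,bittel}. The most restrictive common model allows only product measurements, in which every qubit is measured separately. In this model Ouyang and Tomamichel learned graph states of bounded degree \cite{ot}, and De Francesco proved a matching lower bound for nonadaptive Pauli measurements \cite{defrancesco}.

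One can also ask to learn a code from its codewords. The classical problem was studied by Cluzeau and Tillich \cite{cluzeau}, and the quantum problem has been treated as a hidden subgroup problem \cite{hinsche}. Leitch, Tirukkovalluri and Ouyang \cite{lto} gave an algorithm that uses only product measurements. Their main result has two parts. Their Theorem 1 bounds the number of states needed to find all generators, and their Theorem 6 bounds the probability of failure under depolarizing noise. The analysis shows that a parity test is reliable both on stabilizers and on other operators. It uses three lemmas, an intermediate theorem, and a numerical comparison of two Chernoff exponents.

In this paper we prove both parts directly, using an asymmetry of the algorithm. Its output is a union over independent rounds. A false acceptance is therefore permanent, but a false rejection only wastes a round. Most rounds are already wasted on any given generator, because they measure in the wrong basis. It is thus enough that the test accepts a stabilizer with constant probability, and a first moment shows this. For false acceptances, a comparison with a fair coin suffices, and the noise rate drops out.

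Section \ref{sec:results} gives the definitions, recalls the algorithm, and states the two bounds as Theorems \ref{th:find} and \ref{th:fail}. It ends with a comparison to earlier arguments. Section \ref{sec:proofs} contains the complete proofs, which use no result of \cite{lto}.

\section{Main Results}\label{sec:results}

Throughout, $n\ge2$ and $1\le w\le n$. The weight $|Q|$ of a Pauli operator $Q$ is the size of its support, the set of qubits on which it acts nontrivially.

\begin{definition}
A stabilizer code is the joint $+1$ eigenspace of $g\le n$ independent commuting Hermitian Pauli operators $G_1,\dots,G_g$, its generators. Its unit vectors are called codewords. Its distance $d$ is the least weight of a Pauli operator that commutes with all generators and is not, up to phase, a product of them. A stabilizer state is a state fixed by $n$ independent commuting Pauli operators.
\end{definition}

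\begin{definition}
A \emph{candidate} is an operator in $\pm\{I,X,Y,Z\}^{\otimes n}$ of weight between $1$ and $w$. Up to sign, the number of candidates is
\begin{equation}
A=\sum_{k=1}^{w}\binom nk3^k .
\end{equation}
\end{definition}

We assume that $G_1,\dots,G_g$ have weight at most $w$. The learner receives independent states, which we call copies, in either of two settings.
\begin{enumerate}
\item[(a)] Every copy is the same stabilizer state $\ket\psi$ in the code. Here $G$ denotes the stabilizer group of $\ket\psi$.
\item[(b)] The copies are arbitrary codewords, fixed in advance and possibly all different, and $d>w$. Here $G=\langle G_1,\dots,G_g\rangle$.
\end{enumerate}
Setting (a) is that of the theorems of \cite{lto}. As noted there, a single state has stabilizers beyond those of the code, and the algorithm may find these too. The same proof covers setting (b), where the output identifies the code exactly.

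The noise is also that of \cite{lto}. Each qubit independently suffers each of the errors $X,Y,Z$ with probability $p/2$, where $0\le p\le1/2$. Two of these three errors flip any given Pauli measurement, so outcomes are flipped independently with probability $p$. We write
\begin{equation}
q=\tfrac12\bigl(1-(1-2p)^w\bigr).
\end{equation}

\subsection{Summary of Algorithms 1 and 2}

Algorithm 1 of \cite{lto} runs for $m$ rounds. Each round draws a uniformly random pattern $B\in\{X,Y,Z\}^n$ and measures $r$ fresh copies, with qubit $i$ measured in basis $B_i$. It uses $mr$ copies in total.

Algorithm 2 examines, in each round, every nonempty set $s$ of at most $w$ qubits. It counts the copies with even and odd outcome parity on $s$, obtaining $P[0]$ and $P[1]$. If $|P[0]-P[1]|>r/4$, it adds $\pm\bigotimes_{i\in s}B_i$ to its output list $L$, with the plus sign when $P[0]>P[1]$.

We restate this rule so that signs need no separate treatment. A round \emph{tests} a candidate $Q$ if its pattern agrees with $Q$ on the support of $Q$, ignoring the sign. A copy in that round \emph{votes for} $Q$ if the product of its $\pm1$ outcomes on the support equals the sign of $Q$. Otherwise it votes against $Q$. Since $P[0]+P[1]=r$, the rule is exactly this:
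\begin{quote}
$Q\in L$ if and only if some round tests $Q$ and gives it more than $5r/8$ votes.
\end{quote}

\begin{examplebox}{Example I: Votes}
The $[[4,2,2]]$ code has generators $XXXX$ and $ZZZZ$, so take $w=4$. Let $\ket\psi=(\ket{0000}+\ket{1111})/\sqrt2$. The pattern $XXYY$ tests, among others, the candidates
\[
-XXYY,\qquad +XXYY,\qquad +XXII .
\]
Only the first lies in $G$. A copy votes for them with probabilities $1-q$, $q$ and $1/2$, respectively. Neither wrong candidate does better than a fair coin.
\end{examplebox}

\subsection{Bound on the Number of States}

\begin{theorem}\label{th:find}
For $q<3/8$ and every $r\ge1$,
\begin{equation}\label{eq:find}
\Pr(\text{some }G_j\notin L)\le g\,e^{-(1-8q/3)\,m/3^w}.
\end{equation}
In particular, without noise, $m\ge2A\ln g$ rounds find all $g$ generators with probability at least $1-1/g$.
\end{theorem}

The last sentence is Theorem 1 of \cite{lto}, which is stated there before noise is introduced. The symbol $N$ in that paper counts copies in the theorem and rounds afterwards. Our statement holds for all $r$, including $r=1$, where the two counts agree. The success probability is printed there as $1/g$, while the proof gives $1-1/g$. The latter is at least as large for $g\ge2$, and for $g=1$ the printed value would promise certainty from no copies.

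The limit $3/8$ is set by the acceptance rule. If $q>3/8$, the probability that a test accepts a stabilizer of weight $w$ tends to zero as $r$ grows, by the law of large numbers. For $w=6$, as in the bivariate bicycle codes, Theorem \ref{th:find} allows $p\le0.103$, compared with $p<0.0453$ in \cite{lto}.

\subsection{Bound on the Probability of Failure}

As in \cite{lto}, \emph{failure} is an incorrect acceptance in some round, that is, $L\not\subseteq G$. This includes accepting a stabilizer with the wrong sign.

\begin{theorem}\label{th:fail}
For every $p\le1/2$,
\begin{equation}\label{eq:fail}
\Pr(\text{failure})\le2mn^we^{-r/37}.
\end{equation}
In particular, if $m\le\lceil2A\ln n\rceil$ and
\begin{equation}\label{eq:r}
r\ge37\bigl(2w\ln(3n^2)+\ln(4w^2)+\ln\ln n\bigr),
\end{equation}
then $\Pr(\text{failure})\le\frac12n^{-2w}$.

If $q\le1/4$, both bounds remain true when every rejection of a tested element of $G$ is also counted as a failure.
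\end{theorem}

Theorem 6 of \cite{lto} is the bound $n^{-2w}$ for $2A\ln n$ rounds, with $76$ in place of $37$ and with $q<0.217087$. Theorem \ref{th:fail} therefore contains it, whether or not false rejections are counted. The last clause is included only for this comparison and is not used below.

The two theorems combine into a single guarantee.

\begin{corollary}\label{cor}
Let $q\le1/4$. With probability at least $1-n^{-2w}$,
\begin{equation}
\{G_1,\dots,G_g\}\subseteq L\subseteq G
\end{equation}
for either of the following choices:
\begin{enumerate}
\item[(i)] $m=\lceil(2w+2)3^{w+1}\ln n\rceil$ and $r=\lceil37\ln(4mn^{3w})\rceil$;
\item[(ii)] $m=\lceil2A\ln n\rceil$ and $r$ as in \eqref{eq:r}, provided $n\ge3w+3$.
\end{enumerate}
\end{corollary}

Choice (i) uses $O(3^ww^2\ln^2n)$ copies. For qLDPC codes this gives the polylogarithmic count announced in the introduction of \cite{lto}, whose explicit parameters use order $n^w\ln n$ rounds. Each copy contributes at most $n^w$ parities, so the running time is polynomial for fixed $w$. Choice (ii) keeps the number of rounds of \cite{lto}, and some condition on $n$ is then necessary.

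\begin{examplebox}{Example II: Missing a generator}
For the $[[4,2,2]]$ code, $A=255$ and $\lceil2A\ln n\rceil=708$. With probability $(80/81)^{708}>10^{-4}$, no round tests $XXXX$. This exceeds $n^{-2w}=4^{-8}$, whatever $r$ is. So the failure event in Theorem 6 of \cite{lto} cannot in general include a generator going untested.
\end{examplebox}

We now compare with earlier arguments. The proof in \cite{lto} computes the parity error rate from a binomial sum, applies the multiplicative Chernoff bound separately to stabilizers and to other operators, and splits each application by sign. It then solves numerically for the noise level at which one exponent overtakes the other. Here the Chernoff bound for stabilizers is replaced by a first moment, the sign cases are merged, and there is no crossover to locate.

We know of no other published proof of these theorems. The shortest alternative we know is to adapt the analysis of overlapping tomography \cite{cw} or of random Pauli measurements \cite{ehf,hkp}. That route estimates every low-weight expectation value to a fixed accuracy, using Hoeffding's inequality \cite{hoeffding}. Our proof needs neither accurate estimates nor that inequality. For this reason Theorem \ref{th:find} holds even at $r=1$, and the $r$ in \eqref{eq:r} does not grow as $q$ approaches $3/8$. The estimation route has its own advantages. It gives $32$ in place of $37$ when $q\le1/4$, and pooling data across rounds as in \cite{ehf,hkp} gives a different algorithm that uses $O(3^ww\ln n)$ copies. We claim no new sample complexity for the learning problem itself.

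The individual tools are standard. The covering argument appears in \cite{cw,lto}, and the probability $3^{-|Q|}$ of testing $Q$ appears in \cite{hkp}. Applying Markov's inequality to $2^K$, for a vote count $K$, is the exponential moment method \cite{chernoff} with a fixed base. The closest precedent for treating the two errors differently is \cite{ot}, where their roles are reversed. That algorithm deletes a candidate after one lost vote, so only false rejections must be rare.

\section{Technical Details: Algorithm and Proofs}\label{sec:proofs}

In terms of votes, Algorithms 1 and 2 of \cite{lto} read as follows.

\medskip
\noindent\begin{minipage}{\columnwidth}
\hrule\vspace{4pt}
\begin{algorithmic}[1]
\State $L\gets\emptyset$
\For{each of $m$ rounds}
  \State draw $B\in\{X,Y,Z\}^n$ uniformly
  \State measure $r$ fresh copies in the pattern $B$
  \State add to $L$ each tested candidate with over $5r/8$ votes
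\EndFor
\State \Return $L$
\end{algorithmic}
\vspace{2pt}\hrule
\end{minipage}

\subsection{The Vote of One Copy}

Fix a pattern that tests $Q$, and let $\langle Q\rangle$ be the expectation of $Q$ in a noiseless copy. If $Q\in\pm G$, then $\langle Q\rangle=\pm1$. Any other candidate anticommutes with some $S\in G$. In setting (a) this is because $n$ independent commuting Pauli operators generate, up to phases, a maximal commuting set. In setting (b) it is because $|Q|<d$. For such a candidate, $\langle Q\rangle=\langle SQS\rangle=-\langle Q\rangle$, so $\langle Q\rangle=0$.

Record the vote as $\pm1$. Noise multiplies it by $|Q|$ independent signs of mean $1-2p\ge0$, so its mean is $(1-2p)^{|Q|}\langle Q\rangle$. Hence
\begin{align}
\Pr(\text{vote against }Q)&\le q &&\text{if }Q\in G,\label{eq:in}\\
\Pr(\text{vote for }Q)&\le\tfrac12 &&\text{if }Q\notin G.\label{eq:out}
\end{align}

\subsection{Proof of Theorem \ref{th:find}}

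\begin{proof}
A round tests $G_j$ with probability $3^{-|G_j|}\ge3^{-w}$. When it does, the expected number of votes against $G_j$ is at most $qr$, by \eqref{eq:in}. Rejection needs at least $3r/8$ such votes, so by Markov's inequality it has probability at most $8q/3$. Each round therefore adds $G_j$ to $L$ with probability at least $a=(1-8q/3)3^{-w}$. The rounds are independent, so some generator is missed with probability at most $g(1-a)^m\le ge^{-am}$, which is \eqref{eq:find}.

Without noise, $a=3^{-w}\ge1/A$, and $m\ge2A\ln g$ gives $ge^{-am}\le1/g$.
\end{proof}

\subsection{Proof of Theorem \ref{th:fail}}

\begin{proof}
Condition on the patterns. Let $K$ count the votes for a candidate $Q\notin G$ in a round that tests it. The $r$ votes are independent, so \eqref{eq:out} gives $\E\,2^K\le(3/2)^r$. By Markov's inequality,
\begin{equation}\label{eq:coin}
\Pr\Bigl(K>\frac{5r}8\Bigr)\le\frac{(3/2)^r}{2^{5r/8}}
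=\Bigl(\frac{3^8}{2^{13}}\Bigr)^{r/8}\le e^{-r/37},
\end{equation}
since $3^8/2^{13}<0.801<e^{-8/37}$. There are at most $n^w$ supports, because each is the set of entries of a $w$-tuple of qubits. A round tests two candidates per support, so a union bound over at most $2mn^w$ tests gives \eqref{eq:fail}.

The same count gives $A\le(3n)^w$, and so $\lceil2A\ln n\rceil\le3(3n)^w\ln n$. Condition \eqref{eq:r} says that $e^{r/37}\ge4w^29^wn^{4w}\ln n$. Thus
\begin{equation}
\Pr(\text{failure})\le\frac{6\cdot3^wn^{2w}\ln n}{4w^29^wn^{4w}\ln n}\le\tfrac12n^{-2w}.
\end{equation}

For the last clause, let $K$ instead count the votes against a tested $Q\in G$. Then $\E\,2^K\le(5/4)^r$ by \eqref{eq:in}, so $\Pr(K\ge3r/8)\le(5^8/2^{19})^{r/8}\le e^{-r/37}$, since $5^8/2^{19}<0.75$. The union bound above already counted these tests.
\end{proof}

\subsection{Proof of Corollary \ref{cor}}

\begin{proof}
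In case (ii), $A\ge\binom nw3^w\ge n3^w\ge(w+1)3^{w+1}$. So in both cases $m\ge(2w+2)3^{w+1}\ln n$. Since $1-8q/3\ge1/3$ and $g\le n$, Theorem \ref{th:find} bounds the probability of missing a generator by $n^{-2w-1}\le\frac12n^{-2w}$. In both cases Theorem \ref{th:fail} bounds the probability that $L\not\subseteq G$ by $\frac12n^{-2w}$.
\end{proof}

\section{Conclusions}

We have derived both main bounds of \cite{lto} from the mean of a single vote and Markov's inequality. The proof separates the roles of the two parameters. The number of rounds $m$ ensures that every generator is found, and it absorbs the effect of noise. The number of repetitions $r$ keeps wrong operators out of the list, through a bound in which the noise rate does not appear. It would be interesting to know whether an equally short argument applies to noise that biases the outcomes, such as amplitude damping, where a wrong candidate can do better than a fair coin.

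\end{document}
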